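# A Short Convergence Proof for the Weighted Thresholding Homotopy Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Zhu, Huang, Jiang and Chen on their weighted thresholding homotopy method has three assertions: the Lagrangian values do not increase, the inner iterates converge, and a limit satisfying a complementarity condition is L-stationary. We give a short proof that only compares the objective with its quadratic upper model. The first and third assertions are proved under the original hypotheses, and the third is extended to accumulation points. The second assertion is false as stated, even for a smooth objective on a bounded box. We prove it for convex objectives whenever an accumulation point exists. A separate argument proves it for least squares, with no assumption on the matrix or the box.

**Keywords:** sparsity constraint, weighted thresholding, L-stationary point, convergence of iterates.

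## 1 Introduction

This paper concerns the problem

$$\min\{f(x):\ \|x\|_0\le s,\ l\le x\le u\},\tag{1}$$

where $x\in\mathbb R^n$, $s\in\{0,\dots,n\}$, and $\|x\|_0$ counts the nonzero entries of $x$. The bounds satisfy $l\le0\le u$ and may be infinite, and $\nabla f$ is $L_f$-Lipschitz. The standard examples are the least squares loss of compressed sensing and the logistic loss.

Zhu et al. [18] replace the sparsity constraint by an $l_1$ penalty with binary weights, which amounts to the trimmed $l_1$ penalty of [12]. They minimize the Lagrangian by weighted thresholding inside a homotopy loop. Their main result, [18, Theorem 3], asserts the following.

- **(A)** The Lagrangian values are nonincreasing in each inner loop.
- **(B)** The iterates of each inner loop converge.
- **(C)** If the last loop converges to $\hat x$, and $\hat x$ is complementary to the final weight vector, then $\hat x$ is L-stationary.

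Their proof infers (B) from the iterates being bounded and the steps tending to zero, which is not enough. For (C), it passes to the limit in a discontinuous operator without justification.

Rigorous convergence proofs for such iterations fall into two classes. The first uses the Kurdyka–Łojasiewicz inequality, the limiting subdifferential and a finite length estimate [4]. It covers bounded sequences for semialgebraic objectives, including nonconvex ones not covered here. The inequality can fail, however, for smooth convex functions [9].

The second class writes the iteration as a finite union of simpler operators. Dao and Tam [11] obtain local convergence near strong fixed points. Alcantara and Lee [2, 3] obtain convergence when the iteration is single-valued at an accumulation point. Zaslavski [17] obtains it when all the operators share a fixed point. The closest idea to ours is that of Bauschke and Noll [5, Theorem 2], who use nonexpansiveness to trap a Douglas–Rachford sequence with vanishing steps near an accumulation point.

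We work with objective values only. The proof needs no subdifferentials, no Łojasiewicz inequality, and no semicontinuity, single-valuedness or nonexpansiveness of any operator. It substitutes three test points into the standard model inequalities:

- the current iterate, which gives (A);
- an arbitrary feasible point, which gives (C);
- an accumulation point, which gives (B) for convex $f$.

The inequalities are of the kind used in [7]. The passage to the limit is the usual one for upper bound minimization [15], and the trapping idea comes from [5]. Our contribution is their combination into a direct proof, together with the correction of the statement.

**Assertion (B) cannot be proved in its printed generality, because it is false.** Section 5 shows that neither convexity nor the existence of an accumulation point can simply be dropped. Assertions (A) and (C) need neither hypothesis.

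Section 2 sets up the Lagrangian, and Section 3 derives the model inequalities. Section 4 proves the main theorem from these inequalities alone. Section 5 treats least squares and gives the counterexamples, and Section 6 concludes.

## 2 Equivalent formulation

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\circ$ for the entrywise product, and $\Pi_C(y)$ for the set of points of $C$ nearest to $y$. Put

$$B=\{x:l\le x\le u\},\qquad C_s=\{x:\|x\|_0\le s\},\qquad \Omega=B\times W,$$

where $W$ is the finite set of vectors in $\{0,1\}^n$ with at most $s$ zeros.

### 2.2 The Lagrangian problem

If $w\in W$ and $w\circ x=0$, then $x\in C_s$. Conversely, if $x\in C_s$, the indicator vector $w(x)$ of the zero entries of $x$ lies in $W$, and $w(x)\circ x=0$. Relaxing the equation $w\circ x=0$ gives

$$g(\lambda)=\inf_{(x,w)\in\Omega}F_\lambda(x,w),\qquad F_\lambda(x,w)=f(x)+\lambda\|w\circ x\|_1,\qquad\lambda\ge0.\tag{2}$$

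The main theorem does not depend on the strong duality property [18, Corollaries 1 and 2]. We record that it too has a short proof, by Clarke's exact penalty argument [10].

**Proposition 1.** *Let $f^*$ be the infimum in (1), and suppose that $\lambda_f=\sup_{x\in B}\|\nabla f(x)\|_\infty$ is finite. Then $g(\lambda)\le f^*$ for all $\lambda\ge0$, with equality for $\lambda\ge\lambda_f$. If $\lambda>\lambda_f$ and $(x,w)$ attains the infimum in (2), then $w\circ x=0$ and $x$ solves (1).*

*Proof.* The pairs $(x,w(x))$ with $x\in C_s\cap B$ give $g(\lambda)\le f^*$. For $(x,w)\in\Omega$, the point $x-w\circ x$ lies in $C_s\cap B$. By the mean value theorem,

$$F_\lambda(x,w)\ge f(x-w\circ x)+(\lambda-\lambda_f)\|w\circ x\|_1\ge f^*+(\lambda-\lambda_f)\|w\circ x\|_1.$$

The remaining claims follow. □

## 3 Weighted thresholding method

### 3.1 Weighted thresholding operator

Fix $\lambda\ge0$ and $L>L_f$, and let $\eta=L-L_f$. The upper model at $z$ is

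$$H(x,w;z)=f(z)+\langle\nabla f(z),x-z\rangle+\frac L2\|x-z\|^2+\lambda\|w\circ x\|_1.$$

Let $y=z-\nabla f(z)/L$. Up to a term independent of $(x,w)$, the model equals

$$\sum_{j=1}^n\phi_j(x_j,w_j),\qquad \phi_j(t,\omega)=\frac L2(t-y_j)^2+\lambda\omega|t|.\tag{3}$$

For $\omega\in\{0,1\}$, let $p_j(\omega)$ be the number $\operatorname{sign}(y_j)\max\{|y_j|-\lambda\omega/L,0\}$ clipped to $[l_j,u_j]$. Put

$$v_j=\phi_j(p_j(1),1)-\phi_j(p_j(0),0).$$

The operator $T_{\lambda,L}(z)=(x,w)$ of [18] sets $w_j=0$ at the $s$ indices with largest $v_j$, sets $w_j=1$ elsewhere, and takes $x_j=p_j(w_j)$. Ties may be broken arbitrarily.

The next fact is [18, Lemma 6]; see also [13]. We include a proof.

**Lemma 1.** *The pair $T_{\lambda,L}(z)$ minimizes $H(\cdot,\cdot\,;z)$ over $\Omega$.*

*Proof.* The number $p_j(\omega)$ is the unconstrained minimizer of the convex function $\phi_j(\cdot,\omega)$, clipped to $[l_j,u_j]$. Hence it is the minimizer on that interval. Also $v_j\ge0$, since $\phi_j(\cdot,1)\ge\phi_j(\cdot,0)$. For fixed $w$, the minimum of (3) over $B$ is

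$$\sum_j\phi_j(p_j(1),1)-\sum_{j:\,w_j=0}v_j.$$

This is least when the zeros of $w$ select the $s$ largest $v_j$. □

### 3.2 Model inequalities

Starting from any $x^0$, let

$$(x^{i+1},w^{i+1})=T_{\lambda,L}(x^i),\qquad i=0,1,\dots\tag{4}$$

Write $F_i=F_\lambda(x^i,w^i)$ and $\delta_i=\|x^{i+1}-x^i\|$.

**Lemma 2.** *For all $i\ge0$ and $(x,w)\in\Omega$,*

$$F_{i+1}+\frac\eta2\delta_i^2\le H(x,w;x^i),\tag{5}$$

$$F_{i+1}+\frac L2\|x-x^{i+1}\|^2\le H(x,w^{i+1};x^i).\tag{6}$$

*Proof.* The Lipschitz condition gives $f(x)\le f(z)+\langle\nabla f(z),x-z\rangle+\frac{L_f}2\|x-z\|^2$. Hence

$$F_{i+1}+\frac\eta2\delta_i^2\le H(x^{i+1},w^{i+1};x^i),$$

and Lemma 1 yields (5). The function $H(\cdot,w^{i+1};x^i)$ is $L$-strongly convex, and $x^{i+1}$ minimizes it over the convex set $B$. Its value at $x$ therefore exceeds its minimum by at least $\frac L2\|x-x^{i+1}\|^2$. This yields (6). □

## 4 Weighted thresholding homotopy method

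### 4.1 The main theorem

The homotopy method [18, Algorithm 2] has stages $k=1,\dots,N$. Stage $k$ starts from the output of the preceding stage and runs (4) with sparsity level $s_k=\min\{k\lceil s/N\rceil,s\}$ and multiplier $\lambda_k=\rho^k\lambda_0$, where $\rho\ge1$ and $\lambda_0\ge0$. In particular, $s_N=s$.

Statements about limits refer to a stage continued without its stopping test. We allow any starting point, so it does not matter how the earlier stages ended.

**Definition 1** ([6]). A point $x\in C_s\cap B$ is *L-stationary* for (1) if $x\in\Pi_{C_s\cap B}(x-\nabla f(x)/L)$.

**Theorem 1.** *Let $\{(x^i,w^i)\}$ be the sequence of stage $k$.*

*(i) We have $F_{i+1}+\frac\eta2\delta_i^2\le F_i$ for all $i\ge1$. This also holds for $i=0$ if the stage starts from a pair in $\Omega$.*

*(ii) If $k=N$, every accumulation point $\hat x\in C_s$ of $\{x^i\}$ is L-stationary for (1). In particular, this holds if $x^i\to\hat x$ and $\|\hat w\circ\hat x\|_1=0$ for some $\hat w\in W$.*

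*(iii) If $\hat x$ is an accumulation point of $\{x^i\}$ and $f$ is convex on some ball centered at $\hat x$, then $x^i\to\hat x$.*

*Proof.* (i) Take $(x,w)=(x^i,w^i)$ in (5).

For the other two parts, let $\hat x$ be an accumulation point, so $\hat x\in B$. Since $F_i\ge f(x^i)$, part (i) shows that $F_i$ decreases to a finite limit $F^*\ge f(\hat x)$ and that $\delta_i\to0$. Letting $x^i\to\hat x$ along a subsequence in (5), we get

$$f(\hat x)\le F^*\le H(x,w;\hat x)\qquad\text{for all }(x,w)\in\Omega.\tag{7}$$

(ii) Take $x\in C_s\cap B$ and $w=w(x)$ in (7). With $\hat y=\hat x-\nabla f(\hat x)/L$, this gives

$$0\le\langle\nabla f(\hat x),x-\hat x\rangle+\frac L2\|x-\hat x\|^2=\frac L2\left(\|x-\hat y\|^2-\|\hat x-\hat y\|^2\right).$$

Thus $\hat x$ is a point of $C_s\cap B$ nearest to $\hat y$.

(iii) Let $d_i=\|x^i-\hat x\|$. Suppose that $d_i\to0$ and $d_{i+1}>d_i$ along some subsequence. As $W$ is finite, we may assume that $w^{i+1}=w$ is constant along it. Since $\delta_i\to0$, also $x^{i+1}\to\hat x$ along it, so $F_\lambda(\hat x,w)=F^*$. For large $i$ in the subsequence, (6) and the convexity of $f$ give

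$$F^*+\frac L2d_{i+1}^2\le H(\hat x,w;x^i)\le F_\lambda(\hat x,w)+\frac L2d_i^2=F^*+\frac L2d_i^2,$$

a contradiction.

Hence there are $r>0$ and $i_0$ such that $d_{i+1}\le d_i$ whenever $i\ge i_0$ and $d_i<r$. Some $i\ge i_0$ has $d_i<r$, and from that index on $\{d_i\}$ is nonincreasing. Since $\liminf d_i=0$, we conclude that $d_i\to0$. □

Part (i) is (A), and part (ii) contains (C). Part (iii) gives (B) for convex $f$ and bounded iterates. Boundedness is also used in the argument of [18], and it is automatic when $B$ is bounded.

### 4.2 The choice of the multiplier

Inequality (7) also shows when the complementarity hypothesis can be omitted. For related thresholds at directional stationary points, see [16].

**Corollary 1.** *An accumulation point $\hat x$ of stage $N$ is L-stationary whenever $\lambda_N>\|\nabla f(\hat x)\|_\infty$. In particular, if $f$ is convex, $B$ is bounded and $\lambda_N>\lambda_f$, then stage $N$ converges to an L-stationary point.*

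*Proof.* Choose a subsequence with $x^i\to\hat x$ and $w^i=\hat w$ constant. Then $F^*=F_{\lambda_N}(\hat x,\hat w)$. Let $z=\hat w\circ\hat x$ and $0<t\le1$. Substituting $(\hat x-tz,\hat w)\in\Omega$ in the second inequality of (7) and dividing by $t$ gives

$$\lambda_N\|z\|_1\le\|\nabla f(\hat x)\|_\infty\|z\|_1+\frac{Lt}2\|z\|^2.$$

Letting $t\to0$ shows that $z=0$. Thus $\hat x\in C_s$, and Theorem 1 applies. □

## 5 Scope of the convergence assertion

### 5.1 Compressed sensing

For $f(x)=\|Ax-b\|^2$, assertion (B) holds exactly as printed, even on an unbounded box. The following proof is an elementary instance of the error bound method of Luo and Tseng [14].

**Proposition 2.** *If $f$ is a polynomial of degree at most two and is bounded below on $B$, then the sequence $\{x^i\}$ in (4) converges R-linearly.*

*Proof.* By Theorem 1(i), $F_i$ decreases to a finite limit $F^*$ and $\delta_i\to0$. The *type* of $(x,w)\in\Omega$ records $w$ and, for each $j$, which of the following hold:

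$$x_j=l_j,\qquad l_j<x_j<0,\qquad x_j=0,\qquad 0<x_j<u_j,\qquad x_j=u_j.$$

Fix a type that occurs infinitely often, and consider the indices $i$ for which $(x^{i+1},w^{i+1})$ has this type. Let $J$ be the set of coordinates in the second or fourth case. On pairs of this type, $F_\lambda(x,w)=q(x_J)$ for a fixed polynomial $q$ of degree at most two.

Suppose that $J\ne\emptyset$. The partial derivatives of $H(\cdot,w^{i+1};x^i)$ indexed by $J$ vanish at $x^{i+1}$. Hence

$$\|\nabla q(x^{i+1}_J)\|=\left\|\left[\nabla f(x^{i+1})-\nabla f(x^i)-L(x^{i+1}-x^i)\right]_J\right\|\le2L\delta_i\to0.$$

The affine map $\nabla q$ has closed range, so it vanishes at some $z^*$. With $M^\dagger$ the pseudoinverse of the Hessian of $q$,

$$q(z)-q(z^*)=\tfrac12\nabla q(z)^TM^\dagger\nabla q(z).$$

Thus $|F_{i+1}-q(z^*)|\le C\delta_i^2$ for a constant $C$. Letting $i\to\infty$ gives $q(z^*)=F^*$. If $J=\emptyset$, then $F_{i+1}$ is constant along these indices and so equals $F^*$.

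There are finitely many types. Therefore, with $e_i=F_i-F^*\ge0$ and a single constant $C$,

$$e_{i+1}\le C\delta_i^2\le\frac{2C}\eta(e_i-e_{i+1})\qquad\text{for all large }i.$$

So $e_i$ decays geometrically, and so does $\delta_i\le(2e_i/\eta)^{1/2}$. Summing the steps proves the claim. □

### 5.2 Sparse logistic regression

Both counterexamples take $N=1$ and any $\lambda\ge0$. They use one observation: if $y=x^i-\nabla f(x^i)/L$ lies in $C_s\cap B$, then the minimum of (3) is zero, and so $x^{i+1}=y$.

Let $f(x)=\log(1+e^{-x_1})$, $B=\mathbb R^n$, $s\ge1$ and $x^0=0$. This function is convex and positive, with $L_f=1/4$. Only the first coordinate moves, and

$$x_1^{i+1}=x_1^i+\frac1{L(1+e^{x_1^i})}.$$

This increasing sequence cannot have a finite limit. Thus (B) can fail for convex $f$ when there is no accumulation point.

### 5.3 A nonconvex objective on a bounded box

Spiralling descent paths are known from the "Mexican hat" function of [1]. Besançon and Le [8, Section 5] use a variant of it for discrete methods, including gradient descent. We give a version in which the steps with a fixed $L>L_f$ can be computed exactly.

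**Proposition 3.** *Let $2\le s\le n$, $B=[-2,2]^n$ and $L=1$. There are $f\in C^\infty(\mathbb R^n)$ with $L_f<1$ and $x^0\in C_s\cap B$ such that, for every $\lambda\ge0$, the iterates (4) accumulate at every point of a circle.*

*Proof.* Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $0<\mu\le1$ and $t>0$, define

$$h(t)=\mu\chi(t)e^{-t},\qquad R(t)=1+1/t,$$

$$\alpha(t)=R(t)-R(t+h(t))\cos h(t),\qquad \beta(t)=R(t)R(t+h(t))\sin h(t).$$

Let $(r,\theta)$ be polar coordinates for $(x_1,x_2)$. Put $f=0$ for $r\le1$. For $r>1$, put $t=1/(r-1)$ and

$$f(x)=\int_t^\infty\left(\beta(\tau)+\frac{\alpha(\tau)}{\tau^2}\right)d\tau-\beta(t)\sin(\theta-t).$$

We first check smoothness. As functions of independent variables $(t,h)\in[1,\infty)\times[0,1]$, the expressions for $\alpha$ and $\beta$ vanish at $h=0$ and have bounded derivatives of every order. Hence $\alpha(t)$, $\beta(t)$ and each of their derivatives are $O(\mu e^{-t})$, with constants independent of $\mu$. Both functions vanish for $t\le1$, so $f$ is constant for $r\ge2$.

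On $1<r\le2$, the Cartesian derivatives of $\theta$ are bounded, and those of $t$ grow at most polynomially in $t$. So $f$ and each of its partial derivatives are $O(\mu t^me^{-t})$ there, with $m$ depending on the order. They all tend to zero as $r\downarrow1$. Thus $f$ is smooth, and its Hessian is uniformly $O(\mu)$. Fix $\mu$ so small that $L_f<1$.

Now let $\gamma(t)=R(t)(\cos t,\sin t,0,\dots,0)$, which lies in $C_s\cap B$ for $t\ge2$. At $\gamma(t)$ we have $\theta=t$ and $dt/dr=-t^2$, so

$$\partial_rf=\alpha(t),\qquad\partial_\theta f=-\beta(t).$$

In the radial and angular frame at $\gamma(t)$, the vector $\gamma(t)-\nabla f(\gamma(t))$ has components

$$\left(R(t)-\alpha(t),\ \frac{\beta(t)}{R(t)}\right)=R(t+h(t))\,\big(\cos h(t),\ \sin h(t)\big).$$

It therefore equals $\gamma(t+h(t))$.

Take $x^0=\gamma(2)$. By the observation in Section 5.2, $x^i=\gamma(t_i)$, where $t_0=2$ and $t_{i+1}=t_i+\mu e^{-t_i}$. The increasing sequence $\{t_i\}$ cannot have a finite limit, so $t_i\to\infty$ and $t_{i+1}-t_i\to0$. Hence the iterates accumulate at every point of the unit circle in the $(x_1,x_2)$-plane. □

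## 6 Conclusions

Two model inequalities prove the descent and L-stationarity assertions of [18, Theorem 3] under their original hypotheses. Because there are finitely many weight vectors, they also prove convergence to any accumulation point near which $f$ is convex. The theorem holds as printed for convex objectives on bounded boxes and for least squares on arbitrary boxes. Its unrestricted convergence assertion is false.
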